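# The Hölder exponent 1/3 is critical for large deviations of Langevin descent-ascent particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin descent-ascent approximates mixed equilibria of a zero-sum game by two populations of interacting particles. Its empirical measure is known to satisfy a large deviation principle (LDP) when the loss is sufficiently smooth. We show that the critical smoothness is Hölder continuity of exponent 1/3. Above this exponent the drift is only a distribution, but the particle system is canonically defined, the full path-space LDP holds, and the Nikaidô-Isoda error converges almost surely. At exponent 1/3 these statements fail. Mollified particle systems can escape to infinity, and perturbations of a smooth game that vanish in $C^{1/3}$ can produce the LDP of any other smooth game.

## 1. Introduction

Continuous zero-sum games without convex-concave structure arise in the training of generative adversarial networks. They often have no pure equilibrium, and one looks for a mixed one. Domingo-Enrich et al. [DEJ] proposed to represent each mixed strategy by $n$ particles performing noisy gradient descent or ascent. Using [BDF], Nilsson and Nyquist [NN] proved an LDP for the empirical measure of this system. They deduced almost sure convergence and an LDP for the Nikaidô-Isoda (NI) error. They assume that the loss $l$ is bounded with a bounded Lipschitz gradient, and they remark that this can be relaxed. Since neither the game nor the NI error involves derivatives of $l$, we ask how much smoothness these results need.

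The closest earlier LDP that we know of is due to Hoeksema, Holding, Maurelli and Tse [HHMT]. It covers interaction kernels that are bounded or suitably integrable functions, which in the Hölder scale means Lipschitz losses. Its proof requires absolute continuity with respect to Wiener measure, which is not available for distributional drifts. Propagation of chaos has been studied for some rougher models, such as convolution kernels with a condition on the divergence [JW] and particles in a distributional medium of regularity above $-1/2$ [BIR].

Even for a single SDE, the general theory stops at drift regularity $-1/2$ [FIR], which corresponds to $l\in C^{1/2}$. Below this level one must supply additional data, an enhancement of the drift [DD, CC]. Without it uniqueness can fail [KP]. For gradient drifts, on the other hand, a bounded potential suffices [M].

We show that descent-ascent has a threshold of its own.

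* If $l\in C^\alpha$ with $\alpha>1/3$, so that the drift has any regularity above $-2/3$, the full LDP holds, together with its consequences for the NI error. It is stable under $n$-dependent approximations of $l$ (Theorem 3.2 and Corollary 3.9).
* At $\alpha=1/3$ there is a loss whose mollified particle systems are not tight for any $n$. Moreover, for any two smooth losses $l,l'$, there are smooth $l_n\to l$ in $C^{1/3}$ whose particle systems obey the LDP of $l'$ (Theorem 4.1).

Both results hold in every dimension, at every temperature and on every finite time horizon.

The positive result rests on a Zvonkin-type change of variables with bounds uniform in $n$. The quadratic term that normally calls for an enhancement is here a divergence, so the first obstruction is cubic. The counterexample realises this cubic term as a Brownian ratchet [R].

Several tools are adapted from elsewhere. Our commutator estimate follows the pattern of [CC, OW] and is analogous to the one for the Euler equations in [CET]. An infinite expansion with growing cut-offs appears in the normal form method of [GKO]. The parametrix estimates follow [BP, KKM]. The form of the rate function is related to [DG] and to specific relative entropy [G]. The counterexample uses perturbed test functions [PSV] and is in the spirit of [S].

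It remains open to find a control representation, as in [NN], of the rate function for rough losses. We also do not treat unbounded losses.

### Notation

We write $[f]_\alpha$ for the Hölder seminorm, $\|f\|_\alpha=\|f\|_\infty+[f]_\alpha$ for the norm of $C^\alpha$, and $\|f\|_{1+\alpha}=\|f\|_\infty+\|\nabla f\|_\alpha$. Functions in $C_b^\infty$ are bounded together with all their derivatives. The semigroup $P_t=e^{t\Delta}$ has kernel $g_t$, and $U_\lambda=(\lambda-\Delta)^{-1}=\int_0^\infty e^{-\lambda r}P_r\,dr$.

Spaces of probability measures carry the bounded-Lipschitz metric $d_{BL}$. Relative entropy is $R(\cdot\|\cdot)$. The Hellinger distance $h(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$ satisfies $h^2\le\min(2,R)$ and

$$h(\mu^{\otimes m},\nu^{\otimes m})\le\sqrt m\,h(\mu,\nu),\qquad \Big|\int f\,d(\mu-\nu)\Big|\le\big(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\nu)}\big)h(\mu,\nu).\tag{1.1}$$

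For the law $\theta$ of a path $Z$, the one-time and two-time marginals are $\theta_t$ and $\theta_{s,t}$, and $m_{s,t}(\theta)=\|Z_t-Z_s\|_{L^2(\theta)}$. All LDPs have speed $n$.

## 2. The model and its scaling

Let $\mathcal Z=\mathbb R^{d_x}\times\mathbb R^{d_y}$, $d=d_x+d_y$ and $\beta,T>0$. For a smooth loss $l:\mathcal Z\to\mathbb R$, the particle system is

$$dX^i_t=-\frac1n\sum_j\nabla_xl(X^i_t,Y^j_t)\,dt+\sqrt{2/\beta}\,dW^{i,x}_t,\qquad dY^i_t=\frac1n\sum_j\nabla_yl(X^j_t,Y^i_t)\,dt+\sqrt{2/\beta}\,dW^{i,y}_t.\tag{2.1}$$

Put $Z^i=(X^i,Y^i)$ and $\gamma^n=\frac1n\sum_i\delta_{Z^i}\in\mathcal P(C([0,T]:\mathcal Z))$. Let $\Sigma$ be the diagonal matrix with entries $-1$ on $x$-coordinates and $+1$ on $y$-coordinates. The drift of $Z=(Z^1,\dots,Z^n)$ is then $\Sigma\nabla H$, where

$$H(z)=\frac1n\sum_{j,k}l(x_j,y_k).\tag{2.2}$$

For $\rho\in\mathcal P(\mathcal Z)$ the NI error is

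$$NI(\rho)=\sup_{y'}\int l(x,y')\,d\rho-\inf_{x'}\int l(x',y)\,d\rho,$$

and we set $NI_T(\theta)=(NI(\theta_t))_{t\le T}$.

For $\tau>0$, the process $\sqrt{\beta/\tau}\,Z_{\tau t}$ solves (2.1) with $\beta=1$ and loss $l^\tau(z)=\beta\, l(\sqrt{\tau/\beta}\,z)$. Moreover,

$$[l^\tau]_\alpha=\beta(\tau/\beta)^{\alpha/2}[l]_\alpha.\tag{2.3}$$

A short time step is therefore equivalent to a unit time step with a small loss.

We use three known facts.

**(F1)** [SV, Chapters 7 and 11]. An SDE with bounded continuous coefficients and uniformly elliptic diffusion matrix has a weak solution, which is Markov and unique in law. Its law is continuous in the starting point and under bounded, locally uniform convergence of the coefficients.

**(F2)** [L]. Suppose also that the coefficients are $\kappa$-Hölder in space, uniformly in time. Then the backward Kolmogorov equation with terminal value $f\in C^{2+\kappa}$ has a classical solution with $\sup_t\|u_t\|_{2+\kappa}\le C\|f\|_{2+\kappa}$. Interpolation with the maximum principle gives the same bound in $C^{1+\kappa}$.

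**(F3)** [FK, Chapter 3]. A sequence of laws on a complete separable metric space is exponentially tight if, for all $r,M>0$, some compact set has an $r$-neighbourhood whose complement has probability at most $e^{-Mn}$ for large $n$. Every subsequence then has a further subsequence satisfying an LDP with a good rate function. We call such a rate function *subsequential*.

## 3. An LDP and convergence of the NI error above exponent 1/3

**Assumption 3.1.** For some $\alpha>1/3$, the losses $l_n$ are bounded in $C^\alpha$ and converge uniformly to $l$. The initial positions are deterministic, and $\gamma^n_0\to\gamma_0$.

The main case is $l_n=l$. To describe the rate function, let $\tau=T/N$ and let $\theta^{[k]}$ be the law of $(Z_0,Z_\tau,\dots,Z_{k\tau})$ under $\theta$. Let $K^\rho_\tau$ be the transition kernel over $[0,\tau]$ of the mean-field limit started from $\rho$. For small $\tau$, this limit is constructed in Lemma 3.7.

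**Theorem 3.2.** *Let $l\in C^\alpha$ with $\alpha>1/3$.*

*(a) Fix $n$ and the initial positions. Along every sequence of $C_b^\infty$ losses that is bounded in $C^\alpha$ and converges uniformly to $l$, the laws of (2.1) converge to the same limit. We call it the particle system with loss $l$.*

*(b) Under Assumption 3.1, let the $n$th system have loss $l_n$. Then $\{\gamma^n\}$ satisfies an LDP on $\mathcal P(C([0,T]:\mathcal Z))$ with a good rate function $J_l$, which has a unique zero. If $\theta_0=\gamma_0$, then*

$$J_l(\theta)=\lim_{N\to\infty}\sum_{k=0}^{N-1}R\Big(\theta^{[k+1]}\,\Big\|\,\theta^{[k]}\otimes K_\tau^{\theta_{k\tau}}\Big).\tag{3.1}$$

*Otherwise $J_l(\theta)=\infty$.*

For the losses treated in [NN], the limit in (a) is the classical solution. Since rate functions are unique, $J_l$ then coincides with theirs.

The proof has three stages. We first remove the singular drift by a change of variables. We then compute the cost of one short time step up to a factor close to one. Finally we add up the steps.

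By interpolation we may lower $\alpha$ and assume that $1/3<\alpha<1/2$, that the losses converge in $C^\alpha$, and that each is a $C^\alpha$-limit of $C_b^\infty$ functions. Fix $\kappa\in(1/3,\alpha)$ and put $\delta=(\alpha-\kappa)/2$. Unless indicated otherwise, $C$ depends only on $\alpha,\kappa,d$.

The first estimate is where the exponent 1/3 enters.

**Lemma 3.3.** *Let $H\in C_b^\infty(\mathbb R^D)$ with $[H]_\alpha\le1$. Let $b=\Sigma\nabla H$, where $\Sigma$ is diagonal with entries $\pm1$. For vector fields $f\in C_b^\infty$ put*

$$\mathcal C_t(f)=P_t(b\cdot f)-P_tb\cdot P_tf,\qquad \mathcal N(f)=\|f\|_\kappa+\sup_{0<t\le1}t^{1/2-\kappa}\|\mathcal C_t(f)\|_\infty.$$

*For $\lambda\ge1$, the function $\psi=U_\lambda(b\cdot f)$ satisfies*

$$\|\psi\|_\infty+\mathcal N(\nabla\psi)\le CD^C\lambda^{-\delta}\mathcal N(f).$$

*Proof.* We write $\lesssim$ for inequality up to a factor $CD^C$. All constants below come from Gaussian moments of bounded order and sums over boundedly many indices, so they have this form. Assume $\mathcal N(f)=1$, and put $F=b\cdot f$ and $\bar t=\min(t,1)$.

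For $0\le j\le2$ we have $\|\nabla^jP_tb\|_\infty\lesssim t^{(\alpha-1-j)/2}$. Since $2\kappa>\alpha$, it follows that $\|\nabla^jP_tF\|_\infty\lesssim\bar t^{(\alpha-1-j)/2}$. Hence $\|P_tF\|_{1+\kappa}\lesssim\bar t^{\delta-1}$, and so $\|\psi\|_{1+\kappa}\lesssim\lambda^{-\delta}$.

It remains to bound the commutator. Differentiating $s\mapsto P_{t-s}(P_sb\cdot P_s\nabla\psi)$ gives

$$\mathcal C_t(\nabla\psi)=2\int_0^tP_{t-s}\sum_{j,k}(\partial_kP_sb^j)(\partial_j\partial_kP_s\psi)\,ds.\tag{3.2}$$

We claim that, for $s\le t$,

$$\Big\|\nabla^2P_tF-\sum_iP_sf^i\,\nabla^2P_tb^i\Big\|_\infty\lesssim\bar t^{\,\kappa-3/2}.$$

For $t\ge1$ this follows from the bounds above. For $t\le1$, the function on the left, evaluated at $z$, equals

$$\nabla^2P_{t/2}\big[\mathcal C_{t/2}(f)+(P_{t/2}f-P_sf(z))\cdot P_{t/2}b\big](z),$$

where $P_sf(z)$ is held constant. The claim then follows from $|P_{t/2}f(z')-P_sf(z)|\lesssim(|z-z'|+\sqrt t)^\kappa$.

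Take $t=s+r$ in the claim, integrate against $e^{-\lambda r}dr$, and use $e^{-\lambda r}\le(\lambda r)^{-\delta}$. For $s\le1$ this gives

$$\Big\|\nabla^2P_s\psi-\sum_iP_sf^i\,\nabla^2P_sU_\lambda b^i\Big\|_\infty\lesssim\lambda^{-\delta}s^{\kappa-1/2-\delta}.$$

This error contributes $\lesssim\lambda^{-\delta}\int_0^1s^{3(\kappa-1)/2}ds$ to (3.2). The integral is finite because $\kappa>1/3$.

Put $v_{jk}=U_\lambda\partial_j\partial_kP_sH$. The remaining part of the sum in (3.2) is

$$\sum_{i,j,k}\Sigma_{ii}\Sigma_{jj}\,P_sf^i\,\big((\lambda-\Delta)v_{jk}\big)\,\partial_iv_{jk}.$$

For any smooth $v$,

$$\big((\lambda-\Delta)v\big)\partial_iv=\operatorname{div}\Big[\tfrac12(\lambda v^2+|\nabla v|^2)e_i-\partial_iv\,\nabla v\Big].$$

Bounding $e^{-\lambda r}$ by $(\lambda r)^{-1/2-\delta}$ and by $(\lambda r)^{-\delta}$, respectively, gives

$$\sqrt\lambda\,\|v_{jk}\|_\infty+\|\nabla v_{jk}\|_\infty\lesssim\lambda^{-\delta}s^{(\kappa-1)/2}.$$

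The remaining part therefore has the form $\sum_iP_sf^i\operatorname{div}V^i_s$, with $\|V^i_s\|_\infty\lesssim\lambda^{-2\delta}s^{\kappa-1}$. After integration by parts, its contribution to (3.2) is

$$\lesssim\lambda^{-2\delta}\int_0^t\big[(t-s)^{-1/2}+s^{(\kappa-1)/2}\big]s^{\kappa-1}\,ds\lesssim\lambda^{-2\delta}t^{\kappa-1/2}.$$

As $\kappa<1/2$ and $t\le1$, both contributions have the required size. ∎

By (2.3), we may assume until the end of Proposition 3.8 that $\beta=1$ and $[l]_\alpha,[l_n]_\alpha\le\varepsilon$, with $\varepsilon$ small.

**Proposition 3.4.** *Theorem 3.2(a) holds. Moreover, there are maps $S^i,c^i:\mathcal Z^n\to\mathcal Z$ and $\Psi,c:\mathcal Z\times\mathcal P(\mathcal Z)\to\mathcal Z$, the latter two depending only on $l$, with the following properties.*

*(i) The system with loss $l_n$ satisfies*

$$dS^i(Z_t)=c^i(Z_t)\,dt+\sqrt2\sum_j\nabla_jS^i(Z_t)\,dW^j_t.\tag{3.3}$$

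*(ii) For $j\ne i$, $|S^i-z_i|+|c^i|+|\nabla_iS^i-I|+n|\nabla_jS^i|\le C\varepsilon$. In particular, the Jacobian of $S=(S^1,\dots,S^n)$ is within $C\varepsilon$ of the identity in operator norm.*

*(iii) The functions $S^i-z_i$, $\nabla_iS^i-I$ and $c^i$ are within $C/n+C[l_n-l]_\alpha$ of $\Psi$, $\nabla_z\Psi$ and $c$, evaluated at $(z_i,\frac1n\sum_j\delta_{z_j})$.*

*(iv) The map $\rho\mapsto(\Psi,c)(\cdot,\rho)$ is bounded by $C\varepsilon$ in $C^{1+\kappa}$. It is $C\varepsilon$-Lipschitz from $h$ to $C^{1+\kappa}$, and from $d_{BL}$ to the supremum norm. With $\Psi^\theta_t=\Psi(\cdot,\theta_t)$,*

$$\|\Psi^\theta_t-\Psi^\theta_s-\Psi^{\theta'}_t+\Psi^{\theta'}_s\|_\infty\le C\varepsilon\big(m_{s,t}(\theta)+m_{s,t}(\theta')\big)\,h(\theta_{s,t},\theta'_{s,t}).$$

*Proof.* First let $l_n=l$ be smooth. Write $B_H=\Sigma\nabla H\cdot\nabla$ and $\lambda_m=m^\Lambda$, with $\Lambda$ chosen below. Define

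$$\psi_0=z_i,\qquad\psi_m=U_{\lambda_m}B_H\psi_{m-1}.$$

A constant unit vector field has $\mathcal N=1$. For any $H\in C_b^\infty(\mathbb R^D)$, Lemma 3.3 therefore gives

$$\|\psi_m\|_{1+\kappa}\le\big(CD^C[H]_\alpha\big)^m(m!)^{-\Lambda\delta},\qquad m\ge1.$$

The function $\psi_m$ is a homogeneous polynomial of degree $m$ in $H$. Its symmetric multilinear form $\psi_m[H_1,\dots,H_m]$ is the average of $U_{\lambda_m}B_{H_m}\cdots U_{\lambda_1}B_{H_1}z_i$ over the orderings of the $H_k$. By the polarisation formula, it obeys the same bound with $[H]_\alpha^m$ replaced by $e^m\prod_k[H_k]_\alpha$.

Now take $H$ from (2.2). Regard $e=(j,k)$ as a directed edge on $\{1,\dots,n\}$, loops allowed, and put $l_e=l(x_j,y_k)$. Then

$$\psi_m=n^{-m}\sum_{e_1,\dots,e_m}\psi_m[l_{e_1},\dots,l_{e_m}].$$

The operator $B_{l_e}$ annihilates functions that depend on neither endpoint of $e$, and resolvents introduce no new variables. A term therefore vanishes unless its edges form a connected graph containing $i$. In that case it involves $r\le m$ other particles, and it can be computed in dimension $D\le(m+1)d$.

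Relabel $i$ as $0$, and the other vertices as $1,\dots,r$ in order of first appearance. The resulting *pattern* $G$ determines a function $\psi_G(z_0,\dots,z_r)$ independent of $n$. The set $\mathcal G_m$ of patterns has at most $(m+1)^{2m}$ elements. Since $m!\ge(m/e)^m$, we can fix $\Lambda$ so large that

$$\sum_{G\in\mathcal G_m}\|\psi_G\|_{1+\kappa}\le(C\varepsilon)^m.\tag{3.4}$$

For small $\varepsilon$, this is summable against any fixed power of $m$.

Set $S^i=\sum_{m\ge0}\psi_m$ and $c^i=\sum_{m\ge1}\lambda_m\psi_m$. For $m\ge1$,

$$\psi_m=\sum_{G\in\mathcal G_m}n^{-m}\sum_{j_1,\dots,j_r}\psi_G(z_i,z_{j_1},\dots,z_{j_r}),$$

where the indices are distinct and different from $i$. Define

$$\Psi(z,\rho)=\sum_{m\ge1}\ \sum_{G\in\mathcal G_m:\,r=m}\int\psi_G(z,\cdot)\,d\rho^{\otimes m},$$

and define $c(z,\rho)$ by the same sum with weights $\lambda_m$.

A given $j\ne i$ occurs in at most $mn^{m-1}$ tuples, which gives (ii). Patterns with $r<m$ carry a factor at most $1/n$. For $r=m$, the excluded tuples form a fraction at most $m^2/n$. This gives (iii). Part (iv) follows term by term from (3.4) and (1.1). For its last estimate, apply (1.1) to $\theta_{s,t}^{\otimes m}$, $(\theta'_{s,t})^{\otimes m}$ and the function

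$$\psi_G(z,Z^1_t,\dots,Z^m_t)-\psi_G(z,Z^1_s,\dots,Z^m_s).$$

Since $\Delta\psi_m=\lambda_m\psi_m-B_H\psi_{m-1}$, we have

$$(\Delta+B_H)\sum_{m=0}^M\psi_m=\sum_{m=1}^M\lambda_m\psi_m+B_H\psi_M.$$

For smooth $l$ the last term tends to zero uniformly, so Itô's formula gives (3.3).

By multilinearity, all the functions constructed are Lipschitz in the loss with respect to $[\cdot]_\alpha$, uniformly in $n$. They therefore extend to our non-smooth losses, and (ii)–(iv) persist. By (ii), $S$ is a diffeomorphism, so (3.3) is an SDE for $S(Z)$ covered by (F1). Along a sequence of smooth approximations, its coefficients and the maps $S^{-1}$ converge uniformly. Hence the laws converge to a Markov process satisfying (3.3). Interleaving two sequences shows that the limit does not depend on the sequence. ∎

We next consider one particle in a prescribed environment. An *environment* is a pair $E=(\Psi_t,c_t)_{t\le1}$ such that $\Psi,\nabla\Psi,c$ are bounded, continuous and uniformly $\kappa$-Hölder in space, and $|\nabla\Psi|\le1/2$. Put $S_t=\mathrm{id}+\Psi_t$ and $a_t=\nabla S_t\nabla S_t^{\mathsf T}$. By (F1),

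$$\tilde Z_t=S_t(Z_t),\qquad d\tilde Z_t=c_t(Z_t)\,dt+\sqrt2\,\nabla S_t(Z_t)\,dW_t\tag{3.5}$$

defines a Markov process $Z$. Set

$$|E|=\sup_t\|\nabla\Psi_t\|_\kappa+\sup_{s<t}\frac{\|\Psi_t-\Psi_s\|_\infty}{\sqrt{t-s}}+\|c\|_\infty.$$

**Lemma 3.5.** *For each $p\ge2$ there are $\varepsilon_p\in(0,1/2)$ and $C_p$ with the following property. If $|E|,|E'|\le\varepsilon_p$, then the corresponding processes $Z$ have transition densities $q,q'$, and for all $s<t$ and $z$,*

$$\int\Big|\frac{q(s,z;t,w)}{q'(s,z;t,w)}-1\Big|^pq'(s,z;t,w)\,dw\le C_p|E-E'|^p.$$

*Proof.* We write the parametrix in the original variables, since composing with $S_t^{-1}$ would destroy the Lipschitz dependence on $E$. Put $\sigma=t-s$, $\omega=1/(2p)$ and $A=\int_s^ta_r(w)\,dr$. Let $G_A$ be the centred Gaussian density with covariance $2A$. Define

$$q_0=\det\nabla S_t(w)\;G_A\big(S_s(z)-S_t(w)\big),$$

$$\mathsf k=\det\nabla S_t(w)\,\big[(a_s(z)-a_s(w)):\nabla^2G_A+c_s(z)\cdot\nabla G_A\big]\big(S_s(z)-S_t(w)\big).$$

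For bounded uniformly continuous $f$, apply Itô's formula to $r\mapsto\int q_0(r,Z_r;t,w)f(w)\,dw$. This is a $C^{1,2}$ function of $(r,\tilde Z_r)$, and it tends to $f(Z_t)$ as $r\uparrow t$. We obtain $q=q_0+q*\mathsf k$, first as an identity of kernels, where $*$ denotes composition in space and time.

The argument of $G_A$ differs from $z-w$ by at most $|E|(|z-w|+\sqrt\sigma)$, and $|A-\sigma I|\le C|E|\sigma$. For small $\varepsilon_p$, therefore,

$$q_0\le C_p\,g_{(1+\omega)\sigma}(z-w),\qquad|\mathsf k|\le C_p\,\sigma^{\kappa/2-1}g_{(1+\omega)\sigma}(z-w).$$

Now differentiate along the segment from $E$ to $E'$. The derivatives of $A$, of the argument of $G_A$, and of $a_s(z)-a_s(w)$ are at most $C|E-E'|$ times $\sigma$, $|z-w|+\sqrt\sigma$ and $|z-w|^\kappa$, respectively. Those of $c$ and the determinant are at most $C|E-E'|$. So $q_0-q_0'$ and $\mathsf k-\mathsf k'$ obey the displayed bounds with an extra factor $|E-E'|$.

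It follows that $q=\sum_{j\ge0}q_0*\mathsf k^{*j}$, where the $j$th term is at most $C_p^{j+1}g_{(1+\omega)\sigma}/\Gamma(1+j\kappa/2)$ in absolute value. Comparing the two series gives

$$|q-q'|\le C_p|E-E'|\,g_{(1+\omega)\sigma}(z-w).\tag{3.6}$$

For a lower bound, fix $L>0$ and compare with the zero environment. If $\varepsilon_p$ is small, (3.6) gives $q'\ge g_\sigma/2$ for $|z-w|\le(L+2)\sqrt\sigma$. For general $z,w$, put $r=|z-w|/\sqrt\sigma$ and $N=\lfloor r^2/L^2\rfloor+1$. Apply the Chapman-Kolmogorov equation with $N$ equal steps, through balls of radius $\sqrt{\sigma/N}$ equally spaced along the segment from $z$ to $w$. This gives

$$q'\ge C^{-N}\sigma^{-d/2}\exp\big(-(r+2\sqrt N)^2/4\big).$$

For $L$ large in terms of $p$, the right side is at least $C_p^{-1}g_{(1-\omega)\sigma}(z-w)$. Finally, $g_{1+\omega}^p\,g_{1-\omega}^{1-p}$ is integrable by the choice of $\omega$. Together with (3.6), this proves the lemma. ∎

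We record two consequences. First, if the two processes have the same initial law, their two-time marginals are within $C|E-E'|$ in Hellinger distance. This follows from the case $p=2$ and the chain rule for relative entropy.

Second, $\int(q/q')^pq'\le1+C_p|E-E'|^2$, because the linear term in the expansion around $q/q'=1$ integrates to zero. Apply the entropy inequality to $(p-1)\log(q/q')$. For the kernels from time $0$ to time $1$, and any $\pi$ with first marginal $\rho$, we get

$$R(\pi\|\rho\otimes q')\le\frac p{p-1}R(\pi\|\rho\otimes q)+C_p|E-E'|^2.\tag{3.7}$$

We now return to the particles, with two additions.

* Particle $i$ carries a deterministic label $\xi^i\in\mathcal Z^{k+1}$ whose last component is $Z^i_0$, and $\frac1n\sum_i\delta_{\xi^i}\to\rho$. The labels will record past positions.
* We may add a control $v(t,\xi^i,Z^i_t)$ to $c^i$ in (3.3). Here $v$ is bounded, continuous and uniformly $\kappa$-Hölder in its last argument.

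Let $\Gamma^n=\frac1n\sum_i\delta_{(\xi^i,Z^i)}$. Let $\mathcal M$ be the set of laws of $(\xi,(Z_t)_{t\le1})$ such that $\xi\sim\rho$ and $Z_0$ is the last component of $\xi$. For $\theta\in\mathcal M$, put $E^\theta=(\Psi,c)(\cdot,\theta_t)_{t\le1}$. Let $\Pi^{\theta,v}\in\mathcal M$ be the law of (3.5) in the environment $E^\theta$, with $v$ added to the drift. We write $\Pi^\theta=\Pi^{\theta,0}$.

**Lemma 3.6.** *The sequence $\{\Gamma^n\}$ is exponentially tight on every finite time interval. On $[0,1]$, every subsequential rate function $\hat J$ is infinite off $\mathcal M$ and satisfies*

$$R(\theta\|\Pi^{\theta,v})\le(1+C\varepsilon)\hat J(\theta),\qquad\theta\in\mathcal M.$$

*Proof.* The Girsanov density of the control has second moment $e^{O(n)}$. By the Cauchy-Schwarz inequality, it suffices to prove exponential tightness for $v=0$.

Fix $r\in(0,1)$. Apply Proposition 3.4 after a further rescaling (2.3), and scale back. This gives semimartingales within distance $r$ of the $Z^i$. Their drifts are bounded uniformly in $n$, and their joint diffusion matrix has operator norm at most $3$.

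Divide time into blocks of small length $\sigma$. Suppose that $\lceil rn\rceil$ of these processes move by more than $r$, in some coordinate, from the start of some block. There are at most $(C_T/\sigma)^n$ choices of the particles, blocks, coordinates and signs. For each choice, add the corresponding signed martingale increments, each stopped on reaching $r/2$. The sum has quadratic variation at most $C\sigma\lceil rn\rceil$, and for one choice it reaches $\lceil rn\rceil r/2$. The event therefore has probability at most

$$(C_T/\sigma)^n\exp\big(-r^3n/(C\sigma)\big).$$

Off this event, $\Gamma^n$ is within $Cr$ of a fixed compact set of laws of polygonal paths with bounded increments. Taking $\sigma$ small, (F3) applies.

The rate is infinite off $\mathcal M$ because the labels are deterministic. Fix $\theta\in\mathcal M$ and $\varphi=\varphi(\xi,\tilde Z_{t_1},\dots,\tilde Z_{t_j})$ with $\varphi\in C_b^\infty$. Let $\phi_t=\log\Pi^{\theta,v}[e^\varphi\mid\mathcal F_t]$. This is a function of the label, the values at the earlier times $t_i$, and $\tilde Z_t$. Between the times $t_i$ it solves

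$$\partial_t\phi+\tilde a:\nabla^2\phi+\tilde c\cdot\nabla\phi+\nabla\phi\cdot\tilde a\nabla\phi=0,$$

where $\tilde a=a_t\circ S_t^{-1}$ and $\tilde c=(c_t+v)\circ S_t^{-1}$. The derivatives $\nabla\phi$ and $\nabla^2\phi$ are bounded. To see this, apply (F2) backwards over the intervals to $e^\phi$ and to its derivatives in the earlier values. By (F1), $\phi_0$ is continuous.

Let $\phi^i_t$ be this function evaluated along $(\xi^i,S^i(Z))$, and consider the event $d_{BL}(\Gamma^n,\theta)<r$. By Proposition 3.4(ii)–(iv) and interpolation, the drift and covariance of $S^i(Z)$ are then uniformly within $o(1)$ of $\tilde c$ and $2\tilde a$. Here $o(1)$ vanishes as $n\to\infty$ and then $r\to0$. On this event, Itô's formula gives

$$\sum_i(\phi^i_1-\phi^i_0)=Q_1-\sum_i\int_0^1\nabla\phi^i\cdot\tilde a\nabla\phi^i\,dt+n\,o(1),$$

with $Q$ a martingale. By the operator norm bound in Proposition 3.4(ii), the sum of integrals is at least $\frac\chi2\langle Q\rangle_1$, where $\chi=(1+C\varepsilon)^{-1}$. Since $\mathbb E\exp(\chi Q_1-\frac{\chi^2}2\langle Q\rangle_1)\le1$, we conclude that

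$$\hat J(\theta)\ge\chi\int(\varphi-\phi_0)\,d\theta\ge\chi\Big(\int\varphi\,d\theta-\log\int e^\varphi\,d\Pi^{\theta,v}\Big).$$

The second step is Jensen's inequality. Taking the supremum over $\varphi$ finishes the proof. ∎

We also need a moment bound. For the process (3.5) in the environment $E^\theta$, Proposition 3.4(iv) gives

$$|Z_t-Z_s|\le2|\tilde Z_t-\tilde Z_s|+C\varepsilon\min(2,m_{s,t}(\theta)).\tag{3.8}$$

If $(t-s)\|v\|_\infty^2\le1$, then $\exp(|\tilde Z_t-\tilde Z_s|^2/(C(t-s)))$ has mean at most $2$ under $\Pi^{\theta,v}$. For small $\varepsilon$ and $\theta'\in\mathcal M$, the entropy inequality then yields

$$m_{s,t}(\theta')\le C_0\sqrt{\big(1+R(\theta'\|\Pi^{\theta,v})\big)(t-s)}+\tfrac12\min(2,m_{s,t}(\theta)),\tag{3.9}$$

with a constant $C_0\ge1$. Put $\mathsf h(\theta,\theta')=\sup_{s<t}h(\theta_{s,t},\theta'_{s,t})$.

**Lemma 3.7.** *For $\varepsilon$ small, independently of $k,\rho,v$, exactly one $\theta\in\mathcal M$ satisfies $\theta=\Pi^{\theta,v}$. Moreover, $\Gamma^n\to\theta$ in probability.*

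*Proof.* Every subsequential rate function has a zero, and by Lemma 3.6 every zero is a fixed point. It therefore suffices to prove uniqueness.

Suppose the time marginals of two fixed points agree up to time $t_0$. They then give the same law to $(\xi,Z_{t_0})$. Consider a window $[t_0,t_0+\sigma]$, with $\sigma$ small in terms of $\|v\|_\infty$, and compute $\mathsf h$ over this window only. By (3.9), both fixed points satisfy $m_{s,t}\le2C_0\sqrt{t-s}$ there.

Rescale the window to unit length by Brownian scaling. By Proposition 3.4(iv), for each label the two environments, including the control, have size at most $C\varepsilon+\sqrt\sigma\|v\|_\infty\le\varepsilon_2$. Their distance is at most $C\varepsilon\mathsf h$. Lemma 3.5 gives $\mathsf h\le C\varepsilon\mathsf h$, so $\mathsf h=0$. Finitely many windows cover $[0,1]$. ∎

Let $\theta^0$ be the fixed point for $v=0$. It is the mean-field limit, and by uniqueness its time marginals depend only on the law of $Z_0$. Let $q^\theta$ be the kernel from time $0$ to time $1$ in the environment $E^\theta$. Undoing the scaling turns $q^{\theta^0}$ into the kernel $K_\tau$ of (3.1).

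For $\pi$ with first marginal $\rho$, put $\mathcal R^\theta(\pi)=R(\pi\|\rho\otimes q^\theta)$ and $\mathcal R=\mathcal R^{\theta^0}$.

**Proposition 3.8.** *Let $M\ge1$ and $\eta>0$. The following holds for $\varepsilon$ small, independently of $k$ and $\rho$. Let $\hat J$ be a subsequential rate function for $v=0$, and let $\hat I$ be its contraction to the law of $(\xi,Z_1)$. Then, for every $\pi$ with first marginal $\rho$,*

$$\hat I(\pi)\le M\ \Rightarrow\ \mathcal R(\pi)\le(1+\eta)\hat I(\pi),\qquad\quad \mathcal R(\pi)\le M\ \Rightarrow\ \hat I(\pi)\le(1+\eta)\mathcal R(\pi).$$

*Proof.* Put $\mathcal E(\theta)=R(\theta\|\Pi^\theta)$ and $L=2C_0\sqrt{1+2M}$. Let $\mathcal K$ be the closed convex set of $\theta\in\mathcal M$ with $m_{s,t}(\theta)\le L\sqrt{t-s}$ for all $s<t$. By (3.9), it contains every $\theta$ with $\mathcal E(\theta)\le2M$, and in particular $\theta^0$.

For $\theta\in\mathcal K$, Proposition 3.4(iv) gives $|E^\theta|\le C\varepsilon L$ and $|E^\theta-E^{\theta^0}|\le C\varepsilon L\,\mathsf h(\theta,\theta^0)$. By Lemma 3.5,

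$$\mathsf h(\theta,\theta^0)\le\mathsf h(\theta,\Pi^\theta)+\mathsf h(\Pi^\theta,\Pi^{\theta^0})\le\sqrt{\mathcal E(\theta)}+C\varepsilon L\,\mathsf h(\theta,\theta^0).$$

For small $\varepsilon$, it follows that $|E^\theta-E^{\theta^0}|^2\le C\varepsilon^2L^2\min(1,\mathcal E(\theta))$.

Fix $\eta'\in(0,1/2)$ small in terms of $\eta$. Choose $p$ large and then $\varepsilon$ small. By (3.7), for all $\theta\in\mathcal K$,

$$\mathcal R\le(1+\eta')\mathcal R^\theta+\eta'\mathcal E(\theta),\qquad\mathcal R^\theta\le(1+\eta')\mathcal R+\eta'\min(1,\mathcal E(\theta)).\tag{3.10}$$

*First implication.* Choose $\theta$ with marginal $\pi$ and $\hat J(\theta)=\hat I(\pi)$. By Lemma 3.6, $\mathcal E(\theta)\le(1+C\varepsilon)\hat I(\pi)\le2M$, so $\theta\in\mathcal K$. Since $\mathcal R^\theta(\pi)\le\mathcal E(\theta)$, the first inequality in (3.10) gives the claim.

*Second implication.* Let $\varphi_1,\varphi_2,\dots\in C_b^\infty$ be a convergence-determining sequence of functions of $(\xi,Z_1)$. Put

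$$F_N(\theta')=N\sum_{j\le N}\Big(\int\varphi_j\,d\theta'-\int\varphi_j\,d\pi\Big)^2.$$

For $\theta\in\mathcal K$, let $\mathcal T\theta$ be the unique minimiser over $\mathcal M$ of $R(\cdot\|\Pi^\theta)+F_N$. One competitor is $\Pi^\theta$ reweighted so that $(\xi,Z_1)\sim\pi$. Hence

$$R(\mathcal T\theta\|\Pi^\theta)+F_N(\mathcal T\theta)\le\mathcal R^\theta(\pi)\le2M,\tag{3.11}$$

and (3.9) shows that $\mathcal T\theta\in\mathcal K$. By convexity, the minimiser is characterised by

$$\frac{d\mathcal T\theta}{d\Pi^\theta}=\frac{e^\varphi}{\Pi^\theta[e^\varphi\mid\xi]},\qquad\varphi=-2N\sum_{j\le N}\Big(\int\varphi_j\,d\mathcal T\theta-\int\varphi_j\,d\pi\Big)\varphi_j.$$

These densities are bounded uniformly in $\theta$. The family $\{\Pi^\theta:\theta\in\mathcal K\}$ is tight by (3.8), so $\mathcal T$ has relatively compact range. By (F1) the characterisation passes to limits, so $\mathcal T$ is continuous. The Schauder-Tychonoff theorem gives a fixed point $\theta$. By (3.10) and (3.11),

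$$\mathcal E(\theta)\le\frac{1+\eta'}{1-\eta'}\mathcal R(\pi),\qquad F_N(\theta)\le2M.\tag{3.12}$$

Let $u(t,\xi,\tilde z)=\Pi^\theta[e^\varphi\mid\xi,\tilde Z_t=\tilde z]$. This function is continuous and bounded away from zero. By (F2) it is uniformly $C^{1+\kappa}$ in $\tilde z$, and Itô's formula for it follows by mollifying the terminal value. Thus

$$v(t,\xi,z)=2a_t(z)(\nabla\log u)(t,\xi,S_t(z))$$

is an admissible control. Girsanov's theorem gives

$$\theta=\Pi^{\theta,v},\qquad\mathcal E(\theta)=\frac14\int\!\!\int_0^1v\cdot a^{-1}v\,dt\,d\theta.$$

Apply this control to the particles. By Lemma 3.7, $\Gamma^n\to\theta$ in probability. By Proposition 3.4(ii), the entropy of the controlled system relative to the uncontrolled one is at most

$$\frac{1+C\varepsilon}4\,n\,\mathbb E\int\!\!\int_0^1|v|^2\,dt\,d\Gamma^n.$$

The entropy inequality, applied to neighbourhoods of $\theta$, now gives $\hat J(\theta)\le(1+C\varepsilon)\mathcal E(\theta)$.

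Finally let $N\to\infty$. By (3.12), the laws of $(\xi,Z_1)$ under these fixed points converge to $\pi$. Lower semicontinuity of $\hat I$ gives the second implication. ∎

*Proof of Theorem 3.2.* Part (a) is contained in Proposition 3.4. For (b), Lemma 3.6 shows that $\{\gamma^n\}$ is exponentially tight. Let $\hat J$ be any subsequential rate function. It is infinite unless $\theta_0=\gamma_0$, so fix such a $\theta$. By (F3), it suffices to show that $\hat J(\theta)$ is given by (3.1).

Fix $M$ and $\eta$. For all large $N$, the scaling (2.3) with $\tau=T/N$ makes Proposition 3.8 applicable to each step. Let $j_k$ be the contraction of $\hat J$ to the times $0,\dots,k\tau$, evaluated at $\theta^{[k]}$. Thus $j_0=0$. Let $R_k$ be the $k$th term in (3.1).

Condition on the past at time $k\tau$, and use $(Z^i_0,\dots,Z^i_{k\tau})$ as labels. Proposition 3.8 applies along every subsequence and to every sequence of label configurations converging to $\theta^{[k]}$. By a diagonal argument, its bounds on the conditional probabilities of small balls around $\theta^{[k+1]}$ are uniform over shrinking neighbourhoods of $\theta^{[k]}$. The Markov property and lower semicontinuity of relative entropy therefore give

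$$j_{k+1}\ge j_k+\min\Big(M,\frac{R_k}{1+\eta}\Big),\qquad j_{k+1}\le j_k+(1+\eta)R_k\quad\text{if }R_k\le M.$$

With $A_N=\sum_kR_k$, we obtain

$$j_N\ge\min\Big(M,\frac{A_N}{1+\eta}\Big),\qquad j_N\le(1+\eta)A_N\quad\text{if }A_N\le M.\tag{3.13}$$

We have $j_N\le\hat J(\theta)$. Along any subsequence on which $j_N$ is bounded, the minimisers defining $j_N$ lie in a compact level set of $\hat J$. They agree with $\theta$ on ever finer grids, so they converge to $\theta$. Hence $j_N\to\hat J(\theta)$. Since $M$ and $\eta$ are arbitrary, (3.13) gives $A_N\to\hat J(\theta)$, which is (3.1).

If $J_l(\theta)=0$, then (3.13) gives $A_N=0$ for all large $N$. This determines the laws $\theta^{[k]}$ recursively, so the zero is unique. ∎

The results of [NN] on the NI error now extend to the whole range $\alpha>1/3$.

**Corollary 3.9.** *Under Assumption 3.1, let $\gamma$ be the zero of $J_l$. Almost surely, $\gamma^n\to\gamma$ and $NI_T(\gamma^n)\to NI_T(\gamma)$ in $C([0,T]:\mathbb R)$. Moreover, $\{NI_T(\gamma^n)\}$ satisfies an LDP with good rate function*

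$$f\mapsto\inf\{J_l(\theta):NI_T(\theta)=f\}.$$

*Proof.* The LDP and the Borel-Cantelli lemma give $\gamma^n\to\gamma$. Mollifying $l$ at scale $d_{BL}(\rho,\rho')$ shows that

$$|NI(\rho)-NI(\rho')|\le C\|l\|_\alpha\,d_{BL}(\rho,\rho')^\alpha.$$

Thus $NI_T$ is continuous, and the contraction principle applies. ∎

## 4. Counterexamples at exponent 1/3

We now show that neither part of Theorem 3.2 extends to $\alpha=1/3$, and hence to any smaller exponent.

**Theorem 4.1.** *(a) There is a periodic $l\in C^{1/3}$, with mollifications $l^{(m)}\to l$ in $C^{1/3}$, that has the following property. For every $n$ and all initial positions, the systems with loss $l^{(m)}$ satisfy*

$$(-1)^m\,e_1\cdot X^i_T\to+\infty\quad\text{in probability as }m\to\infty,\qquad i=1,\dots,n.$$

*(b) For any $l,l'\in C_b^\infty$ there are $l_n\in C_b^\infty$ with $\|l_n-l\|_{1/3}\to0$ and the following property. For all deterministic initial positions with $\gamma^n_0\to\gamma_0$, the empirical measures of the systems with loss $l_n$ satisfy the LDP with rate function $J_{l'}$.*

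Each $l_n$ in (b) satisfies the assumptions of [NN]. With $l'=-l$, the players exchange their objectives in the limit. For example, take $d_x=1$ and $l=\cos x$, and start all $x$-particles at $\pi/2$. The limiting NI error is $1+\int\cos x\,d\gamma_t$. Its initial slope is $-1$ for the constant sequence $l$, and $+1$ for the sequence $l_n$. So Corollary 3.9 fails as well.

A time change reduces the proof to $\beta=1$. For $w\in C_b^\infty(\mathcal Z:\mathcal Z)$, the system with *pair drift* $w$ is (2.1) with $\Sigma\nabla l=(-\nabla_xl,\nabla_yl)$ replaced by $w$. Systems that are compared below share their initial positions and Brownian motions.

**Lemma 4.2.** *Fix $n$, a pair drift $w$, a number $s$, a function $A\in C_b^\infty(\mathcal Z)$ and a coordinate $x^a$. Define the layer*

$$f_k(x,y)=k^{-1/3}\big[s\sin(2kx^a)+A(x,y)\cos(kx^a)\cos(ky^1)\big].$$

*Let $Z^{(k)}$ have pair drift $w+\Sigma\nabla f_k$, and let $Z$ have pair drift $w-\frac s{8n}A^2e_a$. Then $\mathbb E\sup_{t\le T}|Z^{(k)}_t-Z_t|^2\to0$ as $k\to\infty$, uniformly in the initial positions.*

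*Proof.* Use the fast variables $\mathsf x_i=kx_i^a$ and $\mathsf y_j=ky_j^1$, and write $A_{ij}=A(x_i,y_j)$. The layer adds the drift $k^{2/3}\mathsf b+O(k^{-1/3})$, where $\mathsf b=\mathsf b'+\mathsf b''$ has the non-zero components

$$\mathsf b'_{\mathsf x_i}=-2s\cos2\mathsf x_i,\qquad\mathsf b''_{\mathsf x_i}=\frac1n\sum_jA_{ij}\sin\mathsf x_i\cos\mathsf y_j,\qquad\mathsf b''_{\mathsf y_j}=-\frac1n\sum_iA_{ij}\cos\mathsf x_i\sin\mathsf y_j.$$

In the following cell problems, derivatives and the average $\langle\cdot\rangle$ refer to the fast variables, with the $A_{ij}$ frozen. Note that $\operatorname{div}\mathsf b''=0$. Define $\varrho_1,\varrho_2$ of mean zero by

$$\Delta\varrho_1=\operatorname{div}\mathsf b,\qquad\Delta\varrho_2=\operatorname{div}(\mathsf b\varrho_1).$$

Then $\varrho_1=-s\sum_i\sin2\mathsf x_i$, so $\langle\mathsf b\varrho_1\rangle=0$. Furthermore,

$$\Delta\varrho_2=\operatorname{div}(\mathsf b'\varrho_1)+\frac sn\sum_{i,j}A_{ij}(\sin\mathsf x_i-\sin3\mathsf x_i)\cos\mathsf y_j.$$

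The only part of $\varrho_2$ that shares a frequency with $\mathsf b$ is $-\frac s{2n}\sum_{i,j}A_{ij}\sin\mathsf x_i\cos\mathsf y_j$. Hence $V=\langle\mathsf b\varrho_2\rangle$ is given by

$$V_{\mathsf x_i}=-\frac s{8n^2}\sum_jA_{ij}^2,\qquad V_{\mathsf y_j}=0.$$

This is the extra drift in the statement.

Now take the solutions of mean zero of

$$-\Delta\chi_1=\mathsf b,\qquad-\Delta\chi_2=(\mathsf b\cdot\nabla)\chi_1,\qquad-\Delta\chi_3=(\mathsf b\cdot\nabla)\chi_2-V.$$

These equations are solvable, because $\langle\mathsf b\rangle=0$ and integration by parts gives $\langle(\mathsf b\cdot\nabla)\chi_m\rangle=\langle\mathsf b\varrho_m\rangle$ for $m=1,2$. Each $\chi_m$ is a trigonometric polynomial in the fast variables, with $C_b^\infty$ coefficients in $z$. Put

$$\Phi_k(z)=z+k^{-4/3}\chi_1+k^{-5/3}\chi_2+k^{-2}\chi_3.$$

The full Jacobian of $\Phi_k$ is $I+O(k^{-1/3})$. When the generator of $Z^{(k)}$ acts on $\Phi_k$, the terms of order $k^{2/3}$ and $k^{1/3}$ cancel. What remains is $\bar w+V+O(k^{-1/3})$, where $\bar w$ is the drift on $\mathcal Z^n$ induced by $w$. By Itô's formula,

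$$Z^{(k)}_t=Z_0+\int_0^t(\bar w+V)(Z^{(k)}_r)\,dr+\sqrt2\,W_t+\mathrm{Err}_t,\qquad\mathbb E\sup_{t\le T}|\mathrm{Err}_t|^2=O(k^{-2/3}).$$

Since $\bar w+V$ is Lipschitz, Gronwall's lemma completes the proof. ∎

Exchanging the players and changing the sign of the layer produces the same drift in any $y$-coordinate. The drift is cubic in the amplitude $(s,A)$, and drifts from widely separated frequencies add up. The $C^{1/3}$ norms of such layers do not add up, which gives the next result.

**Proposition 4.3.** *Let $l\in C_b^\infty$, let $w$ be a pair drift, and let $n_0\ge1$ and $\eta>0$. There is $f\in C_b^\infty$ with $\|f\|_{1/3}\le\eta$ and the following property. For all $n\le n_0$ and all initial positions, the system $Z$ with loss $l+f$ and the system $Z'$ with pair drift $\Sigma\nabla l+w/n$ satisfy*

$$\mathbb E\sup_{t\le T}|Z_t-Z'_t|^2\le\eta.$$

*If $w$ is constant, $f$ can be taken to be a trigonometric polynomial whose frequencies are integer vectors, all as large as desired.*

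*Proof.* Write each component of $w$ as $(A_+^2-A_-^2)/8$, where $A_-$ is a large constant and $A_+\in C_b^\infty$. For each component take $N$ layers with $(s,A)=N^{-1/3}(-1,A_+)$ and $N$ layers with $(s,A)=N^{-1/3}(1,A_-)$. The limiting drifts of these $2dN$ layers sum to $w/n$.

Let $f$ be the sum of the layers, with integer frequencies satisfying $k_{j+1}\ge2k_j$. Then

$$|f(z)-f(z')|\le C_wN^{-1/3}\sum_jk_j^{-1/3}\min(1,k_j|z-z'|)\le C_w'N^{-1/3}|z-z'|^{1/3},$$

and likewise $\|f\|_\infty\le C_w'N^{-1/3}$. Fix $N$ so that $\|f\|_{1/3}\le\eta$ for every such choice of frequencies.

Start from the system $Z'$, and replace the $2dN$ limiting drifts by their layers one at a time. At step $j$, the rest of the pair drift, including the layers already inserted, is a fixed $C_b^\infty$ function for each $n$. By Lemma 4.2, we can choose $k_j$ so large that this step changes the solution by at most $\sqrt\eta/(2dN)$ in $L^2(\Omega:C([0,T]))$, for all $n\le n_0$. The triangle inequality gives the claim. If $w$ is constant, so are $A_\pm$, which gives the last statement. ∎

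*Proof of Theorem 4.1.* For (a), let $l^{(0)}=0$ and $l^{(m)}=l^{(m-1)}+f^{(m)}$. Here $f^{(m)}$ comes from Proposition 4.3, applied to $l^{(m-1)}$ with $n_0=m$, $\eta=2^{-m}$ and

$$w=(-1)^m\,m\big(m+\|\nabla l^{(m-1)}\|_\infty\big)e_1.$$

Choose all frequencies of $f^{(m)}$ more than twice as large as those of $l^{(m-1)}$. Then $l^{(m)}$ converges in $C^{1/3}$ to a periodic function $l$. Take a Schwartz mollifier whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Each $l^{(m)}$ is the convolution of $l$ with a rescaling of it.

For $n\le m$, the system with loss $l^{(m)}$ satisfies

$$(-1)^me_1\cdot(X^i_T-X^i_0)\ge mT-\sqrt2\,|W^{i,x}_T|-\mathrm{Err},\qquad\mathbb E\,\mathrm{Err}^2\le2^{-m}.$$

This proves (a).

For (b), apply Proposition 4.3 with $n_0=n$, $w=n\Sigma\nabla(l'-l)$ and $\eta=e^{-n^2}$, and put $l_n=l+f$. The comparison system is exactly (2.1) with loss $l'$. By Markov's inequality, the two empirical measures are more than $r$ apart with probability at most $r^{-2}e^{-n^2}$. They are therefore exponentially equivalent, and the LDP for $l'$ transfers to the systems with loss $l_n$. ∎
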